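# Stable Medial-Axis estimation without $K$-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the whole medial axis of a bounded open set $\Omega\subset\mathbb R^d$ from a closed set lying within a known Hausdorff distance $\delta$ of $\Omega^c$. The rate obtained by Aaron requires rolling balls and a $K$-regular medial axis, and the second condition already fails for an ellipse. We give a pruning rule whose only parameter is $\delta$. For every $\Omega$, its Hausdorff error is bounded by an explicit modulus of $\Omega$ that tends to $0$ with $\delta$. The error is $O(\delta)$ for a $K$-regular medial axis with radii bounded below, $O(\delta^{1-2/\beta})$ for every $C^\beta$ boundary with $2<\beta\le4$, $O(\delta^{1/2})$ for every polyhedron, and at most a positive power of $\delta$ for every subanalytic set. The first two rates are minimax optimal. For a known class of $C^\beta$ sets, $2<\beta\le 4$, we deduce the minimax rates for a noisy sample of the boundary and for $n$ random points with density bounded below on $\Omega$. The latter rate is $(\ln n/n)^{(\beta-2)/(\beta+d-1)}$.

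**Keywords:** Geometric Inference, Skeleton, Minimax Rates.

## 1 Introduction

Since the work of Blum [7], the medial axis has been a standard descriptor of shapes. Let $\Omega$ be a nonempty bounded open subset of $\mathbb R^d$, $d\ge2$, for instance the interior of a compact set, and put $r(x)=d(x,\Omega^c)$. The (inner) medial axis $\mathcal M=\mathcal M(\Omega)$ consists of the centers of the open balls that are maximal for inclusion in $\Omega$. An arbitrarily small perturbation of $\Omega$ can add long branches to $\mathcal M$, so the medial axis of an approximation has to be pruned (see the survey [4]).

Earlier results are of three kinds. The first kind concerns a stable subset of $\mathcal M$. Examples are the $\lambda$-medial axis [9, 11] and the $(\lambda,\alpha)$-medial axis, which Lieutier and Wintraecken [16] proved to be $1/2$-Hölder stable under a $\mu$-reach condition. The second kind concerns all of $\mathcal M$ but restricts the perturbation. Dal Poz Kouřimská, Lieutier and Wintraecken [12] proved Lipschitz stability under ambient diffeomorphisms close to the identity in $C^{1,1}$ norm, which does not cover Hausdorff noise.

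The third kind recovers all of $\mathcal M$ from Hausdorff data. Convergence has long been known in several settings [3, 9, 13]. A rate was obtained by Aaron [1] (see also the published version [2]), and this is the closest work to ours. If a sample lies within $\varepsilon$ of the boundary and is $h$-dense in it, a suitably pruned Voronoi diagram has error $O(\varepsilon+h^2)$. The theorem of [1] assumes that balls roll on both sides of the boundary and that $r$ is $K$-Lipschitz on $\mathcal M$ for some $K<1$. The admissible values of its pruning parameter depend on $K$.

We remove both shape hypotheses. For a nonempty closed set $F$, let $r_F=d(\cdot,F)$ and let $\Gamma_F(x)$ be the set of points of $F$ nearest to $x$. Define the *depth*
$$w_F(x)=\max\{r_F(q):\ q\in\operatorname{conv}\Gamma_F(x)\}.$$
Suppose that we observe a closed set $\hat F$ with $d_h(\hat F,\Omega^c)\le\delta$, where $d_h$ is the Hausdorff distance. Give each point the radius
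$$\sigma(x)=\frac{4\delta\, r_{\hat F}(x)}{w_{\hat F}(x)-2\delta}\quad\text{if } w_{\hat F}(x)>2\delta,\qquad \sigma(x)=+\infty\quad\text{otherwise}.$$
We will show that the ball $B(x,\sigma(x))$ always meets $\mathcal M$. The estimator discards $x$ when this ball contains the closure of another such ball:
$$\hat{\mathcal M}_\delta(\hat F)=\{x:\ \sigma(x)<\infty\ \text{ and }\ \sigma(x)\le\sigma(y)+\|x-y\|\ \text{ for all }y\}.\tag{1}$$
Its error is controlled for every $\Omega$, and it adapts to the regularity of $\Omega$ without knowing it. To our knowledge, this gives the first rates under Hausdorff noise for the whole medial axis of an arbitrary smooth set or polyhedron.

Several ingredients have antecedents. The depth is a pointwise relative of the convexity defect of Attali, Lieutier and Salinas [5], and of the midpoint distance with which Cotsakis [10] certifies upper bounds on the reach. The exponents $1/3$ and $1/2$ that we find for $\beta=3$ and $\beta=4$ appear in [6] for the estimation of the reach. Lemma 1 is in the spirit of the critical point stability theorem of [8]. Its proof and the rule (1) use the penalization behind Ekeland's variational principle [15].

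Section 2 contains the general theorem, the rates and their optimality. Section 3 treats the three observation models of [1]. Section 4 discusses computation.

## 2 Shape hypotheses and main result

Balls $B(x,t)$ are open. We omit the subscript of $r_F,\Gamma_F,w_F$ when $F=\Omega^c$. The letters $c,C$ denote positive constants whose values may change. The first two definitions come from [1]. The main theorem uses none of the first three.

**Definition 1.** *Balls of radius $r_0$ roll inside and outside $\Omega$ if each $p\in\partial\Omega$ has a unit vector $\nu(p)$ such that $B(p+r_0\nu(p),r_0)\subset\Omega$ and $B(p-r_0\nu(p),r_0)\subset\Omega^c$.*

In this case, a point whose nearest boundary point is $p$ lies on the line $p+\mathbb R\nu(p)$. It follows that $r\ge r_0$ on $\mathcal M$. Moving along the outer normal also shows that, for $0<t\le r_0$,
$$\text{each point of }\Omega^c\text{ is within }t\text{ of a point }y\text{ with }d(y,\Omega)\ge t.\tag{2}$$

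**Definition 2.** *For $0\le K<1$, the medial axis is $K$-regular if $|r(x)-r(y)|\le K\|x-y\|$ for all $x,y\in\mathcal M$.*

**Definition 3.** *Let $2<\beta\le4$ and $k=\lceil\beta\rceil-1$. The class $\Sigma=\Sigma(\beta,L,D)$ consists of the nonempty sets $\Omega=\{g>0\}$ of diameter at most $D$, where $g\in C^k(\mathbb R^d)$ satisfies:*

- *$\|\nabla^jg\|\le L$ for $1\le j\le k$;*
- *$\nabla^kg$ is $(\beta-k)$-Hölder with constant $L$;*
- *$\|\nabla g\|\ge1$ on $\{g=0\}$.*

Every bounded domain with $C^\beta$ boundary belongs to such a class. By Taylor's formula, balls of radius $1/L$ roll inside and outside each $\Omega\in\Sigma$, with $\nu=\nabla g/\|\nabla g\|$.

**Definition 4.** *The medial modulus of $\Omega$ is $\omega(\delta)=\sup_{m\in\mathcal M}\omega(m,\delta)$, where*
$$\omega(m,\delta)=\inf\Big\{\|x-m\|+\delta\,\frac{r(x)}{w(x)}:\ w(x)\ge\delta\Big\}.$$

When finite, $\omega(\cdot,\delta)$ is $1$-Lipschitz. The supremum can then be taken over any set with the same closure as $\mathcal M$.

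**Theorem 1.** *Let $\Omega$ be any nonempty bounded open set and let $0<20\delta\le\max r$. Let $\hat F$ be any closed set with $d_h(\hat F,\Omega^c)\le\delta$. Then $d(x,\mathcal M)\le\sigma(x)/2$ for all $x$, and*
$$d_h\big(\hat{\mathcal M}_\delta(\hat F),\mathcal M\big)\le\omega(20\delta)<\infty .$$
*Moreover $\omega(\delta)\to0$ as $\delta\to0$.*

We first record some elementary facts. For closed sets, $d_h(F,F')=\sup|r_F-r_{F'}|$. The map $\Gamma_F$ is locally bounded and has a closed graph, so $w_F$ is upper semicontinuous.

If $q=\sum\lambda_ip_i$ is a convex combination of points of $\Gamma_F(x)$, then $\sum\lambda_i\|y-p_i\|^2-\|y-q\|^2$ does not depend on $y$. Hence
$$r_F(y)^2-\|y-q\|^2\le r_F(x)^2-\|x-q\|^2\quad\text{for all }y.\tag{3}$$
Taking $y=q$ gives $w_F\le r_F$. If $p\ne p'$ belong to $\Gamma_F(x)$, their midpoint gives
$$w_F(x)\ge r_F(x)-\sqrt{r_F(x)^2-\|p-p'\|^2/4}\ \ge\ \frac{\|p-p'\|^2}{8r_F(x)}.\tag{4}$$
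So $w_F(x)>0$ exactly when $x$ has several nearest points. In particular $\{w>0\}\subset\mathcal M$.

By Danskin's formula, the one-sided derivative of $r_F^2$ at $x$ in the direction $v$ is $2\min_{p\in\Gamma_F(x)}\langle v,x-p\rangle$. Finally, projecting $q$ on $\operatorname{conv}\Gamma_F(x)$ shows that, for $a\ge0$,
$$\min_{p\in\Gamma_F(x)}\langle v,q-p\rangle\le a\ \text{ for all unit }v\quad\Longrightarrow\quad d(q,\operatorname{conv}\Gamma_F(x))\le a.\tag{5}$$

**Lemma 1.** *Let $F,F'$ be closed sets with $d_h(F,F')\le\delta$, and let $0<b<w_F(x)-2\delta$. There exists $x'$ such that*
$$\|x'-x\|\le\frac{2\delta\,r_F(x)}{b}\qquad\text{and}\qquad w_{F'}(x')\ge w_F(x)-2\delta-b.$$

*Proof.* Choose $q\in\operatorname{conv}\Gamma_F(x)$ with $r_F(q)=w_F(x)$. Put $R=r_F(x)>\delta$ and $G(y)=r_{F'}(y)^2-\|y-q\|^2$. From $r_{F'}\le r_F+\delta$, $r_F(y)\le R+\|y-x\|$ and (3), we get
$$G(y)\le R^2-\|x-q\|^2+2\delta(R+\|y-x\|)+\delta^2 .$$
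Also $G(x)\ge(R-\delta)^2-\|x-q\|^2$. So the function $\Phi(y)=G(y)-2(\delta+b)\|y-x\|$ satisfies
$$\Phi(y)\le\Phi(x)+4\delta R-2b\|y-x\|.$$
It therefore attains its maximum at a point $x'$ with $\|x'-x\|\le2\delta R/b$.

At $x'$, the derivative of $G$ in a unit direction $v$ equals $2\min_{p\in\Gamma_{F'}(x')}\langle v,q-p\rangle$. By maximality it is at most $2(\delta+b)$. By (5), some $q'\in\operatorname{conv}\Gamma_{F'}(x')$ satisfies $\|q'-q\|\le\delta+b$. Then $r_{F'}(q')\ge r_F(q)-2\delta-b$. $\square$

**Lemma 2.** *Let $0<\gamma\le1$.*

1. *If $x\in\Omega$ and $r(z)\le r(x)+(1-\gamma)\|z-x\|$ for all $z$ near $x$, then $w(x)\ge\gamma r(x)$.*
2. *If $m\in\Omega$, $t>0$ and $r(z)\le r(m)+(1-\gamma)t$ whenever $\|z-m\|=t$, then some $x\in B(m,t)$ satisfies $r(x)\ge r(m)$ and $w(x)\ge\gamma r(x)$.*

*Moreover $\{w>0\}$ is dense in $\mathcal M$.*

*Proof.* In case 1, Danskin's formula and (5) give $q\in\operatorname{conv}\Gamma(x)$ with $\|q-x\|\le(1-\gamma)r(x)$. Hence $r(q)\ge\gamma r(x)$.

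In case 2, the function $r(y)-(1-\gamma)\|y-m\|$ is at least as large at $m$ as on the sphere $\|y-m\|=t$. Its maximum on the closed ball is thus attained at an interior point $x$. We have $r(x)\ge r(m)$, and case 1 applies at $x$.

If $m\in\mathcal M$, maximality of $B(m,r(m))$ gives $r(z)<r(m)+t$ whenever $\|z-m\|=t>0$. By compactness, case 2 applies for each $t$ with some $\gamma>0$. This proves the density. $\square$

*Proof of Theorem 1.* Suppose $\sigma(x)<\infty$. Lemma 1 with $F=\hat F$ and $F'=\Omega^c$ gives a point of $\{w>0\}\subset\mathcal M$ within $2\delta r_{\hat F}(x)/b$ of $x$. Letting $b$ increase to $w_{\hat F}(x)-2\delta$ yields $d(x,\mathcal M)\le\sigma(x)/2$.

At a maximizer of $r$, Lemma 2 with $\gamma=1$ gives $w=\max r\ge20\delta$. So $\omega(20\delta)<\infty$. Put $\tau(m)=\inf_y(\sigma(y)+\|y-m\|)$. We claim that
$$\tau(m)\le\omega(m,20\delta)\quad\text{for all }m\in\mathbb R^d.\tag{6}$$
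Take $x$ with $W=w(x)\ge20\delta$, and put $R=r(x)\ge W$. Apply Lemma 1 with $F=\Omega^c$, $F'=\hat F$ and $b=W/4$. It gives $x'$ with
$$\|x'-x\|\le\frac{8\delta R}{W}\le\frac{2R}5,\qquad w_{\hat F}(x')-2\delta\ge\frac{3W}4-4\delta\ge\frac{11W}{20}.$$
Since $r_{\hat F}(x')\le R+2R/5+\delta\le29R/20$, we obtain $\sigma(x')\le11\delta R/W$. Hence $\tau(m)\le\|x-m\|+19\delta R/W$, which proves (6).

Let $m\in\mathcal M$. The function $\sigma$ is lower semicontinuous, so the infimum defining $\tau(m)$ is attained at some $x$. For every $y$,
$$\sigma(x)\le\sigma(y)+\|y-m\|-\|x-m\|\le\sigma(y)+\|x-y\|.$$
Thus $x\in\hat{\mathcal M}_\delta(\hat F)$, and $\|x-m\|\le\tau(m)\le\omega(20\delta)$.

Conversely, let $x\in\hat{\mathcal M}_\delta(\hat F)$ and let $m$ be a point of $\overline{\mathcal M}$ nearest to $x$. By the first paragraph and (1),
$$2\|x-m\|\le\sigma(x)\le\tau(x)\le\tau(m)+\|x-m\|.$$
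So $\|x-m\|\le\tau(m)\le\omega(20\delta)$.

Finally, fix $t>0$. By Lemma 2, finitely many balls of radius $t$ centered in $\{w>0\}$ cover $\mathcal M$. Using their centers in Definition 4 gives $\limsup_{\delta\to0}\omega(\delta)\le t$. $\square$

Rates now follow from bounds on $\omega$, which involve neither the data nor the estimator.

**Theorem 2.** *Let $\Omega$ be a nonempty bounded open set.*

1. *If $\mathcal M$ is $K$-regular and $r\ge r_0>0$ on $\mathcal M$, then $\omega(\delta)\le\delta/(1-K)$ for $\delta\le(1-K)r_0$.*
2. *If $\Omega\in\Sigma(\beta,L,D)$, then $\omega(\delta)\le C\delta^{1-2/\beta}$ for $\delta\le\delta_0$, where $C$ and $\delta_0>0$ depend only on $d,\beta,L,D$.*
3. *If $\Omega^c$ is a finite union of closed convex polyhedra, then $\omega(\delta)=O(\delta^{1/2})$.*
4. *If $\Omega$ is subanalytic in $\mathbb R^d$, then $\omega(\delta)=O(\delta^\gamma)$ for some $\gamma>0$ depending on $\Omega$.*

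Parts 2 and 3 rest on the next two propositions. The first shows that smoothness alone forces a weak form of $K$-regularity, with no genericity assumption.

**Proposition 1.** *There exist $c,t_0>0$, depending only on $d,\beta,L,D$, such that for all $\Omega\in\Sigma$, $m\in\mathcal M$ and $\|z-m\|=t\le t_0$,*
$$r(z)\le r(m)+t-c\,t^{\beta/(\beta-2)}.$$

*Proof.* By density and continuity, we may assume that $m$ has two nearest points $p\neq p'$. Put $R=r(m)\in[1/L,D]$. Let $\zeta(u)=m+R(e_1\cos u+e_2\sin u)$ be a great circle of the sphere $\partial B(m,R)$, with $\zeta(0)=p$ and $\zeta(\theta)=p'$ for some $\theta\in(0,\pi]$. We claim that there are constants $C_1$ and $s_0\in(0,1]$ such that, for $0<s\le s_0$,
$$r(\zeta(u))\le C_1s^\beta\quad\text{for some }u\in[s,\pi].\tag{7}$$

If $\theta\ge s$, take $u=\theta$. Otherwise consider $f=g\circ\zeta$. This function is nonnegative and vanishes at $0$ and $\theta$, so both zeros are double. Since $k\le3$, Rolle's theorem shows that each of $f,f',\dots,f^{(k)}$ vanishes somewhere in $[0,s]$. The Hölder condition gives $|f^{(k)}|\le Cs^{\beta-k}$ on $[0,s]$, and $k$ integrations give $f(s)\le Cs^\beta$. On $B(p,1/(2L))$ we have $\langle\nabla g,\nu(p)\rangle\ge1/2$. So, for $s_0$ small, $g\le0$ at $\zeta(s)-2f(s)\nu(p)$. This proves (7) with $u=s$.

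Now let $t\le1/L\le R$. The midpoint of $\zeta(0)$ and $\zeta(u)$ is at distance $R\cos(u/2)$ from $m$. Hence
$$\tfrac12\big(\|z-\zeta(0)\|^2+\|z-\zeta(u)\|^2\big)\le(R+t)^2-2Rt\,(1-\cos(s/2)).$$
Using $R/(R+t)\ge1/2$, $1-\cos(s/2)\ge s^2/10$ and (7), we obtain
$$r(z)\le R+t-\frac{ts^2}{20}+C_1s^\beta.$$
Choose $s^{\beta-2}=t/(40C_1)$, which is allowed for small $t$. Then $r(z)\le R+t-ts^2/40$, as required. $\square$

**Proposition 2.** *Let $F$ be a nonempty finite union of closed convex polyhedra in $\mathbb R^d$, let $V$ be compact and let $t_0>0$. There exists $c>0$ with the following property. For every $m\in V$ with $w_F(m)>0$ and every $t\in(0,t_0]$, some $x$ satisfies $\|x-m\|\le t$ and $w_F(x)\ge ct$.*

*Proof.* We use induction on the dimension, the case of dimension $0$ being empty. By compactness, and since $c$ can be decreased, it is enough to treat small $t$ and $m$ near a given point $x_0$.

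*Case 1: $x_0\notin F$.* The set $\Gamma_F(x_0)=\{p_1,\dots,p_l\}$ is finite. Near $p_i$, the set $F$ coincides with a finite union $T_i$ of convex polyhedral cones with apex $p_i$. Let $H_i$ be the hyperplane through $p_i$ orthogonal to $x_0-p_i$. Let $\pi_i$ be the orthogonal projection on $H_i$, and put $F_i=T_i\cap H_i$. We claim that
$$\Gamma_{T_i}(x)=\Gamma_{F_i}(\pi_ix)\ \text{ for }x\text{ near }x_0,\qquad r_{T_i}\ge c\,r_{F_i}\ \text{ on }H_i.\tag{8}$$

It suffices to prove this for each convex cone $Q$ of the union. Put the origin at $p_i$. Then $Q$ has finitely many generators $u$, all with $\langle x_0,u\rangle\le0$, and those in $H_i$ generate $Q\cap H_i$.

Let $y$ be the projection of $x$, or equivalently of $\pi_ix$, on $Q\cap H_i$. Then $\|y\|\le\|x-x_0\|$, $\langle x-y,y\rangle=0$, and $\langle x-y,u\rangle\le0$ for the generators in $H_i$. For $x$ near $x_0$, the last inequality holds for the other generators too. So $y$ is the projection of $x$ on $Q$, which is the first assertion.

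Next let $q\in H_i$. Write its projection on $Q$ as $y_0+y_1$, where $y_0\in Q\cap H_i$ and $y_1$ is a nonnegative combination of the generators outside $H_i$. Then $\|y_1\|\le C\,d(y_0+y_1,H_i)\le C\,r_Q(q)$. So $\|q-y_0\|\le(1+C)r_Q(q)$, and (8) is proved.

Near $x_0$ we have $r_F=\min_ir_{T_i}$. Suppose that two indices attain this minimum at some point $x$ of the closed ball $\bar B(m,t)$. Then $x$ has nearest points close to two different $p_i$, and (4) bounds $w_F(x)$ below by a constant.

Otherwise, by connectedness, a single index $i$ attains the minimum on the whole ball. There $\Gamma_F(x)=\Gamma_{F_i}(\pi_ix)$, so $w_{F_i}(\pi_im)>0$. Since $r_F=r_{T_i}$ near $p_i$, (8) also gives $w_F(x)\ge c\,w_{F_i}(\pi_ix)$ on the ball. The induction hypothesis in $H_i$ concludes this case.

*Case 2: $x_0\in F$.* Put the origin at $x_0$. Near $0$ we have $w_F=w_T$, where $T$ is a finite union of convex polyhedral cones. Let $u$ be a unit vector. If $u\notin T$, Case 1 applies to $T$ near $u$. If $u\in T$, then near $u$ the set $T$ coincides with $\mathbb Ru+T'$, where $T'\subset u^\perp$ is a finite union of convex polyhedra. There $w_T$ is $w_{T'}$ composed with the projection on $u^\perp$, so the induction hypothesis applies.

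By compactness, the conclusion holds for $T$ when $\|m\|=1$ and $t\le2$. By homogeneity, it holds whenever $t\le2\|m\|$. If $t>2\|m\|$, take $x=tu_0/2$, where $u_0$ is a fixed unit vector with $w_T(u_0)>0$. If no such vector exists, then $w_T=0$ and there is nothing to prove. $\square$

*Proof of Theorem 2.*

*Part 1.* Let $m\in\mathcal M$ and $z\in\Omega$. Choose a maximal ball $B(m',r(m'))\supset B(z,r(z))$. Then
$$r(z)\le r(m')-\|z-m'\|\le r(m)+K\|m'-m\|-\|z-m'\|\le r(m)+K\|z-m\|.$$
Lemma 2 gives $w(m)\ge(1-K)r(m)\ge\delta$. Take $x=m$ in Definition 4.

*Part 2.* Let $m\in\mathcal M$ and $t=\delta^{1-2/\beta}$. By Proposition 1, Lemma 2 applies with $\gamma=c\delta^{2/\beta}$. It gives $x\in B(m,t)$ with $w(x)\ge\gamma r(x)\ge\gamma/L$, which exceeds $\delta$ for small $\delta$. Hence $\omega(m,\delta)\le t+\delta/\gamma\le C\delta^{1-2/\beta}$.

*Part 3.* If $w(m)>0$ and $\delta$ is small, Proposition 2 with $t=\sqrt\delta$ gives $\omega(m,\delta)\le(1+\max r/c)\sqrt\delta$. Such points are dense in $\mathcal M$.

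*Part 4.* A bounded subanalytic set is definable in the structure $\mathbb R_{\rm an}$. In this structure, every positive definable function on an interval $(0,a)$ is equivalent at $0$ to $C\delta^\gamma$ for some rational $\gamma$ (see [14]). The objects $r,\Gamma,\mathcal M,w,\omega$ are given by first-order formulas in $\Omega$, using Carathéodory's theorem for convex hulls. So $\omega(\delta)\sim C\delta^\gamma$, and $\gamma>0$ by Theorem 1. $\square$

**Remark.** Consider an ellipse with semi-axes $a>b$, and put $\kappa=1-b^2/a^2$. Its medial axis is $[-\kappa a,\kappa a]\times\{0\}$. The nearest points of a medial point $(u,0)$ have abscissa $u/\kappa$, so $w(u,0)\le a-|u|/\kappa$. Taking $m=(\kappa a,0)$ gives $\omega(\delta)\ge c\sqrt\delta$. Thus the ellipse is not $K$-regular, and part 2 does not extend to $\beta>4$.

We turn to optimality. The *risk* of an estimator on a class of sets is the supremum of its Hausdorff error, over all $\Omega$ in the class and all closed $\hat F$ with $d_h(\hat F,\Omega^c)\le\delta$. We do not claim that the rates in parts 3 and 4 of Theorem 2 are optimal.

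**Theorem 3.**

1. *On the sets with $K$-regular medial axis that satisfy Definition 1 with $r_0=1/2$, every estimator has risk at least $\delta/(2(1-K))$, for $\delta\le(1-K)/2$.*
2. *On $\Sigma(\beta,L,D)$ with $L\ge L_0(d)$ and $D\ge2$, every estimator has risk at least $\delta^{1-2/\beta}/4$, for small $\delta$.*
3. *Let $\varphi$ be nondecreasing on $(0,1]$, with $\varphi(u)/u$ nonincreasing and at least $1$. Let $\delta\le1/20$ and $\varphi(\delta)\le1/2$. On the class $\{\Omega:\omega\le2\varphi\text{ on }(0,1]\}$, every estimator has risk at least $\varphi(\delta)/2$, and the estimator (1) has risk at most $40\varphi(\delta)$.*

*Proof.* Let $\Omega_0=B(0,1)$, so that $\mathcal M(\Omega_0)=\{0\}$, and let $e$ be a unit vector. If $d_h(\Omega_0^c,\Omega_1^c)\le\delta$, the observation $\hat F=\Omega_0^c$ is admissible for both sets. On a class containing both, the risk is then at least $d_h(\{0\},\mathcal M(\Omega_1))/2$.

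*Part 1.* Put $t=\delta/(1-K)\le1/2$ and $\Omega_1=\bigcup_{0\le u\le t}B(ue,1-Ku)$. This set is convex, satisfies Definition 1 with $r_0=1/2$, and lies between $\Omega_0$ and $B(0,1+\delta)$. Each ball of the union touches all the supporting hyperplanes $\langle x,v\rangle=1$ with $\|v\|=1$ and $\langle v,e\rangle=K$, so it is maximal. Any maximal ball is tangent to one of these balls at a boundary point, hence equal to it. So $\mathcal M(\Omega_1)=[0,te]$, which is $K$-regular.

*Part 2.* Let $g_0$ be a smooth function with bounded derivatives, equal to $1-\|x\|^2$ on $B(0,2)$ and negative elsewhere. Let $0\le\xi\le1$ be smooth, supported in $B(0,1)$ and equal to $1$ near $0$. For small $b$, put $\eta=b^{\beta-2}$ and
$$\Omega_{e,b}=\big\{x:\ g_0(x)-\eta\|x-e\|^2\xi((x-e)/b)>0\big\}.\tag{9}$$
The perturbation has the form $b^\beta\chi((x-e)/b)$ with $\chi$ fixed. Its $C^\beta$ norm is bounded and its gradient tends to $0$ with $b$, so $\Omega_{e,b}\in\Sigma$. Moreover $B(0,1-b^\beta)\subset\Omega_{e,b}\subset\Omega_0$, and $\Omega_{e,b}$ agrees with $\Omega_0$ outside $B(e,b)$.

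The set $\{1-\|x\|^2-\eta\|x-e\|^2>0\}$ is a ball with center $\eta e/(1+\eta)$. It is contained in $\Omega_{e,b}$ and coincides with it near $e$, so it is maximal. Thus
$$d_h(\{0\},\mathcal M(\Omega_{e,b}))\ge b^{\beta-2}/2.\tag{10}$$
It remains to take $b=\delta^{1/\beta}$.

*Part 3.* The upper bound is $\omega(20\delta)\le2\varphi(20\delta)\le40\varphi(\delta)$. For the lower bound, use the pair of part 1 with $1-K=\delta/\varphi(\delta)$, so that $t=\varphi(\delta)$. We check that both sets are in the class. The ball has $\omega(u)=u$. For $\Omega_1$ and $u\le\delta$, Theorem 2 gives $\omega(u)\le u\varphi(\delta)/\delta\le\varphi(u)$. For $\delta<u\le1$, use $x=0$ in Definition 4. Since $w(0)=r(0)=1$, this gives $\omega(u)\le t+u\le2\varphi(u)$. $\square$

## 3 Applications for different models

In each model it only remains to build $\hat F$ and to bound $\delta$.

### 3.1 Deterministic sample of $\partial\Omega$

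Following [1], a finite set $\mathcal Y$ is an *$(\varepsilon,h)$-estimation* of $\partial\Omega$ if each point of $\mathcal Y$ is within $\varepsilon$ of $\partial\Omega$ and each point of $\partial\Omega$ is within $h$ of $\mathcal Y$. As in [1], a rough estimate $\hat S$ of $\Omega$ is also given.

The first corollary recovers the rate of [1, Theorem 1] and extends it to sets that are not $K$-regular. Its constant is explicit and independent of the diameter. The sample may lie on both sides of the boundary, and $K$ need not be known.

**Corollary 1.** *Assume that balls of radius $r_0$ roll inside and outside $\Omega$. Let $\mathcal Y$ be an $(\varepsilon,h)$-estimation of $\partial\Omega$, with $\varepsilon$, $h$ and $d_h(\hat S,\Omega)$ at most $r_0/8$. Put $\delta=\varepsilon+2h^2/r_0$ and*
$$Z=\{z:\ d(z,\hat S)\le r_0/8,\ d(z,\mathcal Y)\ge r_0/2\},\qquad \hat F=\Big(\bigcup_{z\in Z}B(z,d(z,\mathcal Y))\Big)^c.$$
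*If $20\delta\le r_0$, then $d_h(\hat{\mathcal M}_\delta(\hat F),\mathcal M)\le\omega(20\delta)$. If moreover $\mathcal M$ is $K$-regular and $20\delta\le(1-K)r_0$, then*
$$d_h(\hat{\mathcal M}_\delta(\hat F),\mathcal M)\le\frac{20}{1-K}\Big(\varepsilon+\frac{2h^2}{r_0}\Big).$$

*Proof.* By Theorems 1 and 2, it suffices to show that $d_h(\hat F,\Omega^c)\le\delta$.

Suppose $r(x)>\varepsilon$, and take a maximal ball $B(m,r(m))\supset B(x,r(x))$. Then $m\in Z$ and $\|x-m\|<r(m)-\varepsilon\le d(m,\mathcal Y)$. So $x\notin\hat F$, which proves $\hat F\subset\{r\le\varepsilon\}$.

Now let $z\in Z$. If $z$ were outside $\Omega$, we would have $d(z,\mathcal Y)\le r_0/4+h<r_0/2$. So $z\in\Omega$, and $R=r(z)\ge3r_0/8$. Write $z=p+R\nu(p)$ with $p\in\partial\Omega$, and take $y\in\mathcal Y$ with $\|y-p\|\le h$. The inequality $\|y-p+r_0\nu(p)\|\ge r_0-\varepsilon$ gives $\langle y-p,\nu(p)\rangle\ge-\varepsilon-h^2/(2r_0)$. Therefore
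$$\|z-y\|^2\le R^2+2R\Big(\varepsilon+\frac{h^2}{2r_0}+\frac{h^2}{2R}\Big)\le(R+\delta)^2.$$
So $\hat F$ contains every point at distance at least $\delta$ from $\Omega$. We conclude by (2). $\square$

When the class $\Sigma$ is known, fitting a smooth set to the data gives a smaller $\delta$. The perturbation is then smooth, so [12] suggests another route to the upper bounds below. We derive them from Theorems 1 and 2.

**Lemma 3.** *There exist $h_0,C_2>0$, depending only on $d,\beta,L$, with the following property. Let $\Omega,\Omega'\in\Sigma$ and $0\le\eta\le h\le h_0$, with $h>0$ and $d_h(\Omega,\Omega')\le h$. Suppose that each point of $\partial\Omega$ is within $h$ of some $p\in\partial\Omega$ with $d(p,\Omega')\le\eta$, and that the same holds with $\Omega$ and $\Omega'$ exchanged. Then*
$$d_h(\Omega^c,\Omega'^c)\le C_2(\eta+h^\beta).$$

*Proof.* We write $g',r',\nu'$ for the objects attached to $\Omega'$. By (2) with $t=2h$, we have $|r-r'|\le2h$. Each boundary thus lies within $2h$ of the other.

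Suppose that $p\in\partial\Omega$ and $p'\in\partial\Omega'$ satisfy $\|p-p'\|\le5h$. Since $d_h(\Omega,\Omega')\le h$, the centers $p+\nu(p)/L$ and $p'-\nu'(p')/L$ are at distance at least $2/L-h$. So $\|\nu(p)+\nu'(p')\|\ge2-6Lh$, and $\langle\nu(p),\nu'(p')\rangle\ge1/2$ for $h_0$ small.

Fix $p\in\partial\Omega$. By hypothesis, $g'\ge-L\eta$ at some point of $\partial\Omega$ within $h$ of $p$. There also exist $p'\in\partial\Omega'$ and $x\in\overline\Omega$ with $\|p'-p\|\le3h$ and $\|x-p'\|\le\eta$. Let $\tilde p$ be a point of $\partial\Omega$ nearest to $x$, so that $\|\tilde p-p\|\le8h$. The segment $[\tilde p,x]$ has direction $\nu(\tilde p)$ and lies within $5h$ of $p'$. The derivative of $g'$ along it is therefore at least $1/2-5Lh>0$. Hence $g'(\tilde p)\le g'(x)\le L\eta$.

Near any $p_0\in\partial\Omega$, the implicit function theorem represents $\partial\Omega$ as a graph over a tangent ball of fixed radius, with uniform $C^\beta$ bounds. Let $\psi(u)$ be the value of $g'$ at the point above $u$, and let $P$ be the Taylor polynomial of $\psi$ of degree $k$ at $0$. On $U=\{\|u\|\le b\}$ we have $|\psi-P|\le Cb^\beta$. By equivalence of norms and scaling, $\max_U\|\nabla P\|\le C_d\max_U|P|/b$ for some $C_d\ge1$.

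Take $b=32C_dh$. By the two bounds on $g'$ above and the intermediate value theorem, each point of $U$ is within $16h$ of a point of $U$ where $|\psi|\le L\eta$. Hence
$$\max_U|P|\le L\eta+Cb^\beta+\tfrac12\max_U|P|.$$
So $|g'(p_0)|\le C(\eta+h^\beta)$. Since $p_0$ is within $2h$ of $\partial\Omega'$, Taylor's formula gives $d(p_0,\partial\Omega')\le2|g'(p_0)|$.

Finally let $x\in\Omega'\setminus\Omega$. Then $x=p'+r'(x)\nu'(p')$ with $p'\in\partial\Omega'$ and $r'(x)\le2h$. The point $p'+3h\nu'(p')$ belongs to $\Omega$. The segment joining it to $x$ meets $\partial\Omega$ at some $p_0$, and $r'(x)\le r'(p_0)\le C_2(\eta+h^\beta)$. Exchanging the two sets completes the proof. $\square$

**Corollary 2.** *Let $\Omega\in\Sigma(\beta,L,D)$. Let $\mathcal Y$ be an $(\varepsilon,h)$-estimation of $\partial\Omega$ and let $d_h(\hat S,\Omega)\le h$, where $\varepsilon\le h$ and $h$ is small. Choose any $\Omega'\in\Sigma$ for which these two properties also hold, and put $\delta=C_2(2\varepsilon+(2h)^\beta)$. Then*
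$$d_h(\hat{\mathcal M}_\delta(\Omega'^c),\mathcal M)\le C\big(\varepsilon^{1-2/\beta}+h^{\beta-2}\big).$$
*If $L\ge L_0(d)$ and $D\ge2$, no estimator based on $(\mathcal Y,\hat S)$ has a worst-case error of smaller order.*

*Proof.* Projecting the points of $\mathcal Y$ on each boundary shows that Lemma 3 applies with $(2\varepsilon,2h)$ in place of $(\eta,h)$. Theorems 1 and 2 give the upper bound.

For the lower bound, compare $\Omega_0$ with the set $\Omega_{e,b}$ of (9), and take $\hat S=\Omega_0$. For $b=h/4$, let $\mathcal Y$ be an $h/4$-net of $\partial\Omega_0\setminus B(e,b)$. For $b=\varepsilon^{1/\beta}>0$, let $\mathcal Y$ be the union of $h$-nets of the two boundaries. In each case the data are admissible for both sets, and (10) concludes. $\square$

For $\beta=4$, $\varepsilon=0$ and $h$ of order $n^{-1/(d-1)}$, the error is $O(n^{-2/(d-1)})$. This is the rate of [1, Corollary 1], with smoothness in place of $K$-regularity.

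### 3.2 Pixelization

Let $\Omega\subset(0,1)^d$, and divide the cube into $n$ closed pixels of diameter $\ell=\sqrt d\,n^{-1/d}$. Let $\hat F$ be the union of the complement of $(0,1)^d$ and of the pixels that meet $\Omega^c$. Then $d_h(\hat F,\Omega^c)\le\ell$. The estimator is therefore consistent for every $\Omega$, and its error is $O(n^{-1/(2d)})$ for polyhedra.

For $\Omega\in\Sigma$, the pixels meeting both $\Omega$ and $\Omega^c$ may be labelled arbitrarily. Indeed, (2) still gives $d_h(\hat F,\Omega^c)\le2\ell$ as soon as $2\ell\le1/L$. The error is then $O(n^{-(\beta-2)/(\beta d)})$, with no knowledge of $\beta$, $L$ or $D$.

### 3.3 Sample randomly drawn on $\Omega$

Let $X_1,\dots,X_n$ be iid points of $\Omega$, with density at least $f_0>0$ on $\Omega$. Put $b=(A\ln n/n)^{1/(\beta+d-1)}$. We say that $\Omega'\in\Sigma$ *fits the sample* if:

- $\Omega'$ contains all the $X_i$;
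- each point of $\Omega'$ is within $b$ of some $X_i$;
- each point of $\partial\Omega'$ is within $b$ of some $X_i$ with $d(X_i,\partial\Omega')\le b^\beta$.

**Corollary 3.** *Put $v_n=(\ln n/n)^{(\beta-2)/(\beta+d-1)}$ and $\delta=C_2(1+2^\beta)b^\beta$. There exist $A,C,n_0$, depending only on $d,\beta,L,D,f_0$, such that the following holds for $\Omega\in\Sigma(\beta,L,D)$ and $n\ge n_0$. With probability at least $1-n^{-2}$, some set fits the sample, and every such set $\Omega'$ satisfies*
$$d_h(\hat{\mathcal M}_\delta(\Omega'^c),\mathcal M)\le Cv_n.$$
*Conversely, let $L\ge L_0(d)$, $D\ge2$ and $f_0\le1/\operatorname{vol}B(0,1)$. There exists $c>0$ such that every estimator has error at least $cv_n$ with probability at least $1/2-o(1)$, for the uniform law on some $\Omega\in\Sigma$ that may depend on $n$.*

*Proof.* For $x\in\Omega$, the inner rolling balls show that $\Omega\cap B(x,b/2)$ has volume at least $cb^d$. For $p\in\partial\Omega$, the local graph representation shows that $\{x\in\Omega\cap B(p,b/2):r(x)\le b^\beta\}$ has volume at least $cb^{\beta+d-1}$. Take $b/2$-nets of $\Omega$ and $\partial\Omega$ with $O(b^{-d})$ points. By a union bound, $\Omega$ fails to fit the sample with probability at most
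$$Cb^{-d}\exp(-cf_0nb^{\beta+d-1}),$$
which is below $n^{-2}$ for $A$ and $n$ large. If $\Omega$ and $\Omega'$ both fit, Lemma 3 applies with $h=2b$ and $\eta=b^\beta$. Theorems 1 and 2 give the upper bound.

For the lower bound, take $b=(a\ln n/n)^{1/(\beta+d-1)}$ with $a$ small. Choose $N\ge cb^{-(d-1)}$ unit vectors $e_j$ at mutual distances at least $2b$. The sets $\Omega_0\setminus\Omega_{e_j,b}$ are disjoint, and their relative volumes $u_j$ in $\Omega_0$ are at most $Cb^{\beta+d-1}$.

Let $P_0$ and $P_j$ be the laws of uniform $n$-samples of $\Omega_0$ and $\Omega_{e_j,b}$, and put $\Lambda_j=dP_j/dP_0$. For $n$ large and $i\neq j$,
$$E_0\Lambda_j^2=(1-u_j)^{-n}\le n^{2Ca},\qquad E_0\Lambda_i\Lambda_j=\Big(\frac{1-u_i-u_j}{(1-u_i)(1-u_j)}\Big)^n\le1.$$
So the $\chi^2$ divergence of $\bar P=N^{-1}\sum_{j\ge1} P_j$ from $P_0$ is at most $n^{2Ca}/N$. This tends to $0$ when $a$ is small.

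Let $E$ be the event that the estimator is at Hausdorff distance less than $b^{\beta-2}/4$ from $\{0\}$. Then $P_0(E^c)+\bar P(E)\ge1-o(1)$. On $E^c$ the error for $\Omega_0$ is at least $b^{\beta-2}/4$. On $E$, by (10), the same holds for every $\Omega_{e_j,b}$. $\square$

## 4 Practical aspects

### 4.1 Algorithm

At the cost of doubling $\delta$, we may replace $\hat F$ by a locally finite net of it. The estimator can then be approximated in three steps.

**Step 1: Depths.** On the relative interior of a Voronoi face of $\hat F$, the depth is constant and equals the maximum of $r_{\hat F}$ on the dual Delaunay cell. Keep the closed faces of depth greater than $2\delta$. They lie in $\Omega$, so they are bounded and finite in number.

**Step 2: Radii.** Take a finite $\eta$-net of each remaining face, and compute $\sigma$ at its points.

**Step 3: Pruning.** Apply the rule (1) within this finite set.

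The error of the output is at most $\omega(20\delta)+2\eta$. Indeed, the point $x'$ in the proof of (6) has $w_{\hat F}(x')-2\delta\ge11\delta$. A net point $y$ of its closed face with $\|y-x'\|\le\eta$ has $w_{\hat F}(y)\ge w_{\hat F}(x')$, so $\sigma(y)\le\sigma(x')+\eta$. The rest of the proof is unchanged.

### 4.2 Choice of the parameter

The rule (1) needs only an upper bound $\delta$ on the error of $\hat F$. Overestimating this error by a fixed factor changes the constants in the rates, but not their exponents. The data also provide an error bar $\sigma(x)/2$ for each output point.

Our guarantees concern the Hausdorff distance only, and the output need not have the homotopy type of $\mathcal M$. The smooth fits of Corollaries 2 and 3 serve to identify the minimax rates. We do not claim that they can be computed efficiently.
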